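# The State-Free Sample Complexity of Q-Learning with State–Action Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The QL-ES algorithm of Lyu, Côme, Zhang and Talebi applies each observed transition to all equivalent state–action pairs. We determine what happens to its sample complexity when the number $S$ of states grows while the classes stay fixed. Let $H$ be the effective horizon and $K$ the number of possible outcomes of a transition. With one class and one action, the sample complexity is

$$\Theta\Big(\frac{H^3\min\{\log S,\;K\sqrt H\}}{\varepsilon^2}\log\frac H\varepsilon\Big)\qquad\text{for } S\ge H^4 .$$

The familiar factor $\log S$ therefore saturates, and the state-free horizon exponent is $7/2$. No deterministic learning-rate schedule lowers it. With two classes the exponent jumps to $4$, even with one action and a logarithmic cover time, and $4$ is the worst case in general. For policy evaluation, a variant that discards samples restores $7/2$ for any number of classes, and averaging its iterates gives $3$ after a burn-in. The main proofs treat the iterate as an expectation over the output of a deletion channel applied to the data.

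**Keywords:** Q-learning; temporal-difference learning; equivalence structure; sample complexity; deletion channel

## 1. Introduction

In many large Markov decision processes (MDPs), a few random mechanisms generate all the transitions. A grid world, for example, has the same slip probabilities in almost every cell. Lyu et al. [1] use this in QL-ES, a form of Q-learning that updates a whole equivalence class of state–action pairs from one sample. Their stated sample complexity is $\widetilde O(t_{\rm cov}H^5/\varepsilon^2)$, where $H=1/(1-\gamma)$ and $t_{\rm cov}$ is the time needed to visit every class. The number of states does not appear in it, even under a logarithm.

This suggests a question that has no counterpart for ordinary Q-learning. *If the unknown part of the model is fixed, say a single coin, how inaccurate can QL-ES become as the known part grows?* The obvious candidates for the horizon exponent are $3$ for policy evaluation and $4$ for control, as in the unstructured theory [4]. The first of these is wrong.

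QL-ES depends on the order of its samples. Its estimate is the expected return when the dynamics are driven by a random subsequence of the data, read backward. After $H$ steps, the reading position is uncertain by about $\sqrt H$ steps. The dynamics can therefore resolve about $\sqrt H$ separate windows of the data. In a large MDP, some state has a future that is correlated with the sampling errors in all of these windows. One unknown coin then costs as much as $\sqrt H$ unknown parameters.

**Contributions.** For one class and one action, we determine the sample complexity up to universal constants, jointly in $H$, $K$, $S$ and $\varepsilon$. We then show that a second class can keep the reading position from spreading, which raises the exponent to $4$ without any maximization bias. We prove a state-free upper bound with exponent $4$ for all instances, and we give two modifications that lower the exponent for policy evaluation. Table 1 summarizes the results. They also show that the bound in [1] needs an additional dependence on $K$ or on $\log(SA)$.

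**Table 1.** State-free sample complexity, up to logarithms that do not involve $S$ or $A$. Here $d$ is the number of unknown parameters.

| Instances | Algorithm | Samples | Matching lower bound |
|---|---|---|---|
| One class, one action | QL-ES | $KH^{7/2}/\varepsilon^2$ | Theorem 2 |
| Two classes, one action, $t_{\rm cov}=O(\log H)$ | QL-ES | $KH^4/\varepsilon^2$ | Theorem 4(i) |
| One class, any number of actions | QL-ES | $KH^4/\varepsilon^2$ | Theorem 4(ii) |
| Any classes, one action | Synchronized | $t_{\rm cov}\,dH^{7/2}/\varepsilon^2$ | For one class |
| Any classes, one action | Synchronized and averaged | $t_{\rm cov}\,d(H^3/\varepsilon^2+H^{3/2})$ | Not claimed |

## 2. Related Work

**Equivalence and shared noise.** The equivalence structure comes from [2], which studies model-based regret minimization. MDPs with exogenous noise are closely related. Regret bounds governed by the noise rather than by the state space appear in [8,9]. The ExAQ algorithm [10] makes counterfactual updates in a finite-horizon setting, with logarithmic dependence on the number of controllable states. Variance-reduced value iteration attains $\widetilde O(H^3/\varepsilon^2)$ for i.i.d. contexts with known dynamics [11]. These works concern other algorithms and do not determine the state-free error of QL-ES.

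**Q-learning and TD learning.** The analysis in [1] adapts [3]. Li et al. [4] proved that Q-learning has horizon exponent $4$. They also proved that $O(H^3\varepsilon^{-2}\log^3T\,\log(ST/\delta))$ iterations suffice for synchronous temporal-difference (TD) learning, matching the minimax exponent of [5]. Recent asynchronous results include [6,7]. The TD bound of [4] is the closest result to ours, and it diverges as $S\to\infty$. To our knowledge, the saturation at $K\sqrt H$ and the separation between one and two classes are new.

**Techniques.** Lemma 1 is the action-replay process of Watkins and Dayan [12]. Variances of subsequence counts are studied in [13], and their relation to deletion channels and directed polymers in [14]. Our collision computation follows the second-moment method for polymers [15]. The coloring argument adapts Hoeffding's treatment of U-statistics [16]. The hard instances use block majorities, as do alignment tests in trace reconstruction [17], and they resemble the majority attack on a holdout set [18]. Comparison arguments based on monotonicity are standard for Q-learning [19].

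## 3. Problem Formulation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the supremum norm. The symbols $\gtrsim$ and $\asymp$ hide universal constants.

### 3.1. Discounted MDPs with an Equivalence Structure

The MDP has $S$ states, $A$ actions, discount factor $\gamma=1-1/H$, and known rewards $r(z)\in[0,1]$ for pairs $z=(s,a)$. Each pair has a known class $c(z)\in[C]$. Class $c$ has an unknown distribution $p_c$ with support $[K_c]$, where $K_c\le K$. From $z$, an *outcome* $w\sim p_{c(z)}$ is drawn and the next state is $\sigma_z(w)$, where $\sigma_z$ is a known injection. We put

$$d=\max\Big\{1,\sum_c(K_c-1)\Big\}.$$

The optimal value functions are $Q^*$ and $V^*$. The case $A=1$ is policy evaluation.

### 3.2. Off-Policy Data and Sample Complexity

A stationary behavior policy generates one trajectory, whose state–action chain is irreducible and aperiodic. Step $t$ reveals a class $c_t$ and an outcome $w_t$. The cover time $t_{\rm cov}$ is the least integer such that, from every initial pair, all classes are visited within $t_{\rm cov}$ steps with probability at least $1/2$.

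An *instance* consists of the MDP, the maps $\sigma_z$, the behavior policy and the initial state. The *sample complexity* of QL-ES on a family of instances is the least $T$ for which some constant learning rate gives $\mathbb E\|Q_T-Q^*\|\le\varepsilon$ throughout the family. It is *state-free* if the family places no bound on $S$.

## 4. QL-ES and a Synchronized Variant

QL-ES starts from $Q_0=0$ and uses deterministic learning rates $\alpha_t\in[0,1]$. With $V_t(s)=\max_aQ_t(s,a)$, it sets

$$Q_t(z)=(1-\alpha_t)Q_{t-1}(z)+\alpha_t\big[r(z)+\gamma V_{t-1}(\sigma_z(w_t))\big]\quad\text{if }c(z)=c_t,$$

and leaves the other entries unchanged. All iterates lie in $[0,H]$. For $c=c(z)$, unrolling gives

$$Q_t(z)=\beta_c(t)Q_0(z)+\sum_{u\le t}\omega_c(t,u)\big[r(z)+\gamma V_{u-1}(\sigma_z(w_u))\big],\tag{1}$$

where

$$\omega_c(t,u)=\alpha_u\mathbb 1\{c_u=c\}\prod_{u<v\le t}\big(1-\alpha_v\mathbb 1\{c_v=c\}\big),\qquad \beta_c(t)=1-\sum_{u\le t}\omega_c(t,u).$$

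Fix the data and *mark* each index $t$ independently with probability $\alpha_t$. In the *replay process*, a pointer starts at $T+1$. When the current pair is $z$, the pointer moves down to the nearest marked index $u$ of class $c(z)$. If there is none, the process stops. Otherwise it collects $r(z)$ and moves to $\sigma_z(w_u)$. A controller chooses the actions, knowing the data and the pointer positions so far.

**Lemma 1.** *$Q_T(z)$ is the optimal expected discounted return of the replay process started at $z$.*

*Proof.* From position $t+1$, the pointer moves to $u$ with probability $\omega_c(t,u)$. Thus (1) is the dynamic programming equation of the process. ∎

With one class and a constant rate $\alpha$, the replay process reads the reversed data through a deletion channel with retention probability $\alpha$.

**Synchronized QL-ES.** Cut the trajectory into *rounds*, each ending as soon as it contains every class. A round has expected length at most $2t_{\rm cov}$. Keep only the first outcome $W_j^c$ of class $c$ in round $j$. For $A=1$, start from $V_0=0$ and update all states at the end of each round:

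$$V_j=(1-\alpha)V_{j-1}+\alpha(r+\gamma P_jV_{j-1}),\qquad (P_jf)(s)=f\big(\sigma_s(W_j^{c(s)})\big).\tag{2}$$

The variables $W_j^c\sim p_c$ are independent, since they can be drawn in advance and revealed when needed. For one class, (2) is exactly QL-ES.

## 5. Theoretical Guarantees

**Theorem 1.** *Let $A=1$ and $D=\min\{\log(2S),\,2d\sqrt H\}$. For $\alpha\in(0,1]$, the iterates (2) satisfy*

$$\mathbb E\|V_N-V^*\|\le H\sqrt{\alpha D}+He^{-\alpha N/H}.\tag{3}$$

*With probability at least $1-\delta$, the error obeys the same bound with the first term multiplied by $1+\sqrt{2\log(1/\delta)}$. For $\alpha=1/(2d\sqrt H)$, the average $\bar V=\frac1N\sum_{j=N+1}^{2N}V_j$ satisfies*

$$\mathbb E\|\bar V-V^*\|\le\sqrt{2dH^3/N}+He^{-N/(2dH^{3/2})}.\tag{4}$$

In the lower bounds, $H$ exceeds a universal constant and $K\ge2$. For a schedule $(\alpha_t)_{t\le T}$, let

$$T_*=\#\Big\{t\in[T]:\sum_{u=t}^T\alpha_u\le H/2\Big\}.$$

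Then $T_*\le T$, and $T_*\le H/(2\alpha)$ for a constant rate $\alpha$.

**Theorem 2.** *Let $S\ge H^4$. For every $T$ and every deterministic schedule, there is an instance with one class, one action, at most $K$ outcomes and at most $S$ states on which*

$$\mathbb E\|Q_T-Q^*\|\gtrsim\min\Bigg\{H,\ \sqrt{\frac{H^3\min\{\log S,K\sqrt H\}}{T_*}}\Bigg\}.$$

**Corollary 1.** *On this family, if $\varepsilon/H$ is below a universal constant, the sample complexity of QL-ES is*

$$\asymp\ \frac{H^3\min\{\log S,K\sqrt H\}}{\varepsilon^2}\log\frac H\varepsilon .$$

*A non-constant deterministic schedule can save at most the factor $\log(H/\varepsilon)$, up to a constant.*

The next two theorems concern unmodified QL-ES with several classes or actions.

**Theorem 3.** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $\Lambda=\min\{K+\log C,\ \log(SA)\}+\log(4T/\delta)$. On every instance, $\|Q_T-Q^*\|\le\varepsilon$ with probability at least $1-\delta$ if*

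$$\alpha=\frac{\varepsilon^2}{100H^3\Lambda},\qquad T\ge\frac{800\,t_{\rm cov}H^4\Lambda}{\varepsilon^2}\log\frac{2H}\varepsilon .$$

**Theorem 4.** *(i) For every $T$ and every constant rate, there is an instance with one action, at most two classes, at most $K$ outcomes and $t_{\rm cov}=O(\log H)$ on which*

$$\mathbb E\|Q_T-Q^*\|\gtrsim\min\Big\{H,\sqrt{KH^4/(T\log H)}\Big\}.$$

*(ii) For every $A\ge2$, every $T$ and every deterministic schedule, there is a one-class instance with at most $A$ actions and at most $K$ outcomes on which*

$$\mathbb E\|Q_T-Q^*\|\gtrsim\min\Big\{H,\sqrt{\min\{K,\log A\}H^4/T}\Big\}.$$

The proofs are in Appendix A. By Theorems 1 and 4(i), on two-class instances with logarithmic cover time, synchronization improves the worst case by a factor $\sqrt H$, up to logarithms, although it discards data.

**Comparison with the bound of Lyu et al.** Fix $H$ and let $K,S\to\infty$ in Theorem 2. For every $T$ and $\alpha$, the worst-case error stays of order $H$, although $C=t_{\rm cov}=1$. Hence Theorem 1 of [1] cannot hold as stated. Its Lemma A2 takes a union bound over classes, but the function $V^*\circ\sigma_z$ being averaged varies within a class. Theorem 3 repairs the statement and lowers the exponent from $5$ to $4$. For bounded $K$, which covers RiverSwim and the grid worlds of [1], it confirms that $S$ enters only through $t_{\rm cov}$.

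## 6. Hard Instances

The *random class* has outcomes $(\ell,x)$, uniform on $[k]\times\{\pm1\}$, where $2k\le K$. We call $\ell$ the label and $x$ the sign.

**Tests.** A test has two halves of equal length, and its state records the step and a score. The first half pays nothing and contains $n$ random transitions. Each of them carries a *bet* $\theta\in\{\pm1\}^k$, and the outcome $(\ell,x)$ adds $\theta(\ell)x$ to the score. In the second half the score is frozen, and each step pays

$$\tfrac12\big(1+\chi(\text{score})\big),\qquad \chi(v)=\max\Big\{-1,\min\Big\{1,\frac v{8\sqrt n}\Big\}\Big\}.$$

The *null test* pays $1/2$ instead. Under the true dynamics, the score is a sum of independent fair signs, whatever the bets. So all tests have the same true value.

We use three instances, each including a null test.

- **Instance I** has one class and one action. Tests have $2n$ steps, with $n=Bb$. For each $(\theta_1,\dots,\theta_B)\in\{\pm1\}^{kB}$, one test bets $\theta_j$ throughout its $j$-th block of $b$ bets.
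- **Instance II** adds a deterministic class. It has the same family of bets, but every block of $b$ random steps, in both halves, is followed by $b$ deterministic steps. Tests have $4n$ steps. The trajectory starts on a *clock*, a path of $T$ states whose classes are specified in Appendix A.4.
- **Instance III** has one class and one non-null test of $2n$ steps, in which the action is the bet.

**Connecting the pieces.** Each test, and the clock, is attached to its own selector state $h_j$ and ends at $h_1$. From $h_j$, a positive sign enters the attached piece, and a negative sign moves cyclically to the next selector. In Instance II we insert a deterministic state between consecutive selectors. Rewards outside the tests are zero.

To make the maps $\sigma_z$ injective, each state also records the last outcome, with a dummy value after a deterministic step. This record affects neither true nor estimated values. Keep only the states reachable from one copy of $h_1$ at which a test can end. The chain is then irreducible, under uniform actions in Instance III. It is aperiodic, because it has cycles of lengths $2n+1$ and $2n+2$, or $4n+1$ and $4n+3$ in Instance II.

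For fixed $T$, the expected error is continuous in the outcome distribution. We may therefore perturb that distribution to have distinct entries. The lower bounds thus do not rely on an unfavorable choice among several valid maps $\sigma_z$.

## 7. Conclusions

Sharing samples removes the dependence on the number of states when transitions have few outcomes, but it has a polynomial cost in the horizon. For policy evaluation, the state-free exponent of QL-ES is $7/2$ with one class and $4$ with two. Synchronization and averaging each remove a factor $\sqrt H$.

Corollary 1 is sharp up to constants, while Theorems 3 and 4 match only up to logarithms. The instance in Theorem 4(i) depends on $T$ and the learning rate. We have not determined the optimal dependence on the number of classes in Theorem 1.

## Appendix A. Proofs of the Theorems

### Appendix A.1. Proof of Theorem 1

**Removing the initialization.** Extend the i.i.d. sequence $(W_j)$ to $j\le0$. Mark each index $j\le N$ with probability $\alpha$, and let $\tau_1>\tau_2>\cdots$ be the marked indices. Define

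$$\widetilde V=\sum_{n\ge0}\gamma^n\,\mathbb E_\tau\big[P_{\tau_1}\cdots P_{\tau_n}r\big].$$

Then $\widetilde V\in[0,H]^S$ and $\mathbb E\widetilde V=V^*$. Apply Lemma 1 to (2), treating the vector $W_j$ as a single outcome. It shows that $V_N$ is the same sum with the factor $\mathbb 1\{\tau_{n+1}\ge1\}$ inserted. Therefore

$$0\le\widetilde V-V_N\le H\,\mathbb E\gamma^{{\rm Bin}(N,\alpha)}\le He^{-\alpha N/H}.\tag{A1}$$

**A bound that does not involve the states.** For each class, choose an orthonormal basis $1,e_{c,1},\dots,e_{c,K_c-1}$ of $L^2(p_c)$. Put $\xi_j=(e_{c,l}(W_j^c))_{c,l}$ and $\phi_j=(1,\xi_j)$. Then $\mathbb E\xi_j=0$ and $\mathbb E|\xi_j|^2\le d$, where $|\cdot|$ is the Euclidean norm.

Let $L_0=P$ be the true transition matrix, and define

$$(L_{c,l}f)(s)=\mathbb 1\{c(s)=c\}\sum_wp_c(w)e_{c,l}(w)f(\sigma_s(w)).$$

Expanding $f\circ\sigma_s$ in the basis gives $P_j=\sum_a\phi_j(a)L_a$. Parseval's identity gives $\sum_a(L_af)^2=P(f^2)$ pointwise. By induction,

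$$\sum_{a_1,\dots,a_n}(L_{a_1}\cdots L_{a_n}r)^2=P^n(r^2)\le1.$$

Let $\Phi_n=\mathbb E_\tau[\phi_{\tau_1}\otimes\cdots\otimes\phi_{\tau_n}]$. Its mean is the unit vector $(1,0,\dots,0)^{\otimes n}$. Two applications of Cauchy–Schwarz give

$$\|\widetilde V-V^*\|^2\le H\sum_n\gamma^n|\Phi_n-\mathbb E\Phi_n|^2.\tag{A2}$$

By linearity, (A2) also holds for an average of such estimates, with the corresponding average of the $\Phi_n$. In particular, the starting index $N$ may be random and included in $\mathbb E_\tau$. The following lemma is proved in Appendix B.1.

**Lemma A1.** *Let $\tau'$ be an independent copy of $\tau$, and let $U_0=\sum_{i\ge1}\gamma^i\,\mathbb P(\tau_i=\tau_i')$. If $\alpha\le1/(2d\sqrt H)$, then*

$$\sum_n\gamma^n\,\mathbb E|\Phi_n-\mathbb E\Phi_n|^2\le2HdU_0 .$$

*For a deterministic starting index, $U_0\le\alpha\sqrt H$.*

If the starting index is uniform on $\{N+1,\dots,2N\}$, then $\mathbb P(\tau_i=\tau'_i)\le1/N$, so $U_0\le H/N$. Together with (A1) and (A2), this proves (4).

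**Coloring.** Let $L$ be a positive integer with $L\alpha\le1$. Give each index an independent uniform color in $[L]$. The data of the $L$ colors form independent i.i.d. sequences. Let $\widetilde V^{(l)}$ be the estimate built from color $l$ with rate $L\alpha$.

An index has color $l$ and is then marked with probability $\alpha$, independently of the other indices. Hence

$$\widetilde V=\mathbb E_{\rm colors}\Big[\frac1L\sum_l\widetilde V^{(l)}\Big].$$

Put $Z=\|\frac1L\sum_l\widetilde V^{(l)}-V^*\|$. Jensen's inequality gives $\mathbb E\|\widetilde V-V^*\|\le\mathbb EZ$. Combined with the bounded-differences inequality, it also gives

$$\mathbb Ee^{\lambda\|\widetilde V-V^*\|}\le\mathbb Ee^{\lambda Z}\le\exp\Big(\lambda\,\mathbb EZ+\frac{\lambda^2H^2}{8L}\Big),\qquad\lambda>0.\tag{A3}$$

We may assume $\alpha D\le1$, since otherwise the claims are trivial. There are two cases.

- If $D=\log(2S)$, take $L=\lfloor1/\alpha\rfloor$. Hoeffding's maximal inequality gives $\mathbb EZ\le H\sqrt{D/(2L)}\le H\sqrt{\alpha D}$.
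- If $D=2d\sqrt H$, take $L=\lfloor1/(\alpha D)\rfloor$. Lemma A1 applies at rate $L\alpha$, and averaging $L$ independent copies divides the variances in (A2) by $L$. So $\mathbb EZ^2\le2d\alpha H^{5/2}=H^2\alpha D$.

With (A1), this proves (3). In both cases $L\ge1/(4\alpha D)$, so (A3) yields the high-probability statement. ∎

### Appendix A.2. The Common Step of the Lower Bounds

The next lemma is proved in Appendix B.2.

**Lemma A2.** *Let $(x_t)$ be independent fair signs, and let $M\ge n$ be odd. Let $(G_g)$ be finitely many disjoint index sets, each of size at most $M$. Let $\theta_g$ be the majority of $(x_t)_{t\in G_g}$ together with $M-|G_g|$ fresh fair signs. Fix distinct indices $t_1,\dots,t_n$ and arbitrary $g_1,\dots,g_n$, and let $a$ be the fraction of $i$ with $t_i\in G_{g_i}$. Then*

$$\mathbb E\,\chi\Big(\sum_i\theta_{g_i}x_{t_i}\Big)\ge\sqrt{\frac nM}\Big(\frac a{12}-\frac1{100}\Big).$$

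In all three instances, $c_1,\dots,c_T$ are deterministic, and the random outcomes $(\ell_t,x_t)$ are i.i.d. We will choose disjoint deterministic *windows* $I_1,\dots,I_B$ of random-class indices, and an odd $M\ge n$.

Define the *cell* $G_{j,\ell}=\{t\in I_j:\ell_t=\ell\}$. If it has more than $M$ elements, call it *oversized* and replace it by the empty set. By Markov's inequality, for each $t\in I_j$,

$$\mathbb P(\text{the cell of }t\text{ is oversized})\le\frac{|I_j|}{kM}.\tag{A4}$$

Let $\theta_j(\ell)$ be the padded majority of the signs in $G_{j,\ell}$, as in Lemma A2.

In the replay process, let the $i$-th bet be $\theta_{j(i)}$, where $j(i)$ depends at most on earlier pointer positions. In Instances I and II we take $j(i)=\lceil i/b\rceil$. For every realization of the data and the padding, some test makes exactly these bets. In Instance III the controller makes them.

Let $t_i$ be the index read by bet $i$. Call the bet *aligned* if $t_i\in I_{j(i)}$, and *good* if in addition the cell of $t_i$ is not oversized. Let $a$ be the fraction of good bets. Let $\mathcal E$ be the event that the replay process completes the test.

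**Claim.** *If tests have at most $H/4$ steps and $\mathbb E[a\mathbb 1_{\mathcal E}]\ge1/4$, then*

$$\mathbb E\|Q_T-Q^*\|\ge\frac n{600}\sqrt{\frac nM}.\tag{A5}$$

*Proof.* All tests in an instance use the same sequence of classes. They therefore have the same pointer positions and the same continuation value at $h_1$.

Let $\Gamma$ be the sum of the discount factors of the paying steps that the replay process executes. It depends only on the marks, and it vanishes unless all $n$ bets are made. On $\mathcal E$ it takes its maximal value $\Gamma_{\max}\ge n\gamma^{H/4}\ge3n/4$.

The chosen test and the null test have equal true values, so Lemma 1 gives

$$2\|Q_T-Q^*\|\ge\tfrac12\,\mathbb E_{\rm marks}\big[\Gamma\,\chi(\text{score})\big].$$

Take expectations, and apply Lemma A2 conditionally on the marks and labels. This gives

$$\mathbb E\|Q_T-Q^*\|\ge\frac{\Gamma_{\max}}4\sqrt{\frac nM}\Big(\frac1{48}-\frac1{100}\Big),$$

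which implies (A5). ∎

Finally, consider the one-state instance with $r=1$. Its error is

$$H\prod_{t\le T}(1-\alpha_t/H).\tag{A6}$$

This is at least $H/2$ when $\sum_t\alpha_t\le H/2$. In proving Theorems 2 and 4, we may therefore assume $\sum_t\alpha_t>H/2$.

### Appendix A.3. Proofs of Theorem 2 and Corollary 1

Use Instance I. With $u=\frac16\log_2S$, choose

$$k=\min\{\lfloor K/2\rfloor,\lfloor u\rfloor\},\qquad B=\min\{\lfloor\sqrt H/64\rfloor,\lfloor u/k\rfloor\},\qquad b=\Big\lfloor\frac H{8B}\Big\rfloor .$$

Then $H/16\le n\le H/8$, $b\ge16\sqrt n$, and $kB\gtrsim\min\{\log S,K\sqrt H\}$. The number of states is at most

$$(2^{kB}+1)\cdot H^2\cdot2k\le2^{3kB}H^2\le S.$$

Let $m(t)=\sum_{v=t}^T\alpha_v$, and take the windows

$$I_j=\{t:(j-1)b<m(t)\le jb\}.\tag{A7}$$

Their total size is at most $T_*$. We check the hypothesis of the Claim in three steps.

*Alignment.* Let $N(v)$ count the marks with $m(t)\le v$. For $0\le v\le H/2$, its mean lies in $(v-1,v]$ and its variance is at most $v$. The $i$-th mark lies in $I_j$ exactly when $N((j-1)b)<i\le N(jb)$. So the number of aligned bets in block $j$ is at least

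$$b-|N((j-1)b)-(j-1)b|-|N(jb)-jb|.$$

This has expectation at least $b-2(\sqrt n+1)\ge3b/4$.

*Oversized cells.* A window contains at most $b+1$ marks in expectation, and the marks are independent of the labels. By (A4), the expected number of marks in oversized cells is at most $2bT_*/(kM)$. This is at most $n/4$ if $M$ is the least odd integer with

$$M\ge\max\{n,\ 8bT_*/(kn)\}.\tag{A8}$$

*Completion.* The total number of marks has mean above $H/2$, and a test needs $2n\le H/4$ of them. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le8/H\le1/4$.

Thus $\mathbb E[a\mathbb 1_{\mathcal E}]\ge\frac34-\frac14-\frac14=\frac14$. Since $n/M\gtrsim\min\{1,kBH/T_*\}$, (A5) proves Theorem 2.

For Corollary 1, the upper bound follows from (3) with $\alpha=\varepsilon^2/(4H^2D)$, where $D=\min\{\log(2S),2K\sqrt H\}$. Conversely, suppose that a constant rate achieves error $\varepsilon$. Theorem 2 and $T_*\le H/(2\alpha)$ force $1/\alpha\gtrsim H^2D/\varepsilon^2$. Formula (A6) forces $\alpha T\gtrsim H\log(H/\varepsilon)$. Multiplying gives the lower bound. For general schedules, use $T_*\le T$. ∎

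### Appendix A.4. Proof of Theorem 4

**Part (i).** Use Instance II with

$$k=\lfloor K/2\rfloor,\qquad b=\lceil24\log H\rceil,\qquad B=\Big\lfloor\frac H{34b}\Big\rfloor,\qquad q=\Big\lceil\frac b{8\alpha}\Big\rceil .$$

Then $H/68\le n\le H/34$ and $b/8\le q\alpha\le b/4$.

Reading backward from $T$, divide the clock into *phases*, each made of $q$ groups of $17$ steps. In odd phases, every group has $16$ random steps and one deterministic step. In even phases the roles are reversed. The pattern is truncated at $t=1$.

The first $4B$ phases fit, because $68Bq\le17n/\alpha\le H/(2\alpha)<T$. No path in the instance stays in one class for more than $b+O(1)$ steps, so $t_{\rm cov}=O(\log H)$.

Call a phase *regular* if it has at most $b/2$ marks of its minority class and at least $b$ marks of its majority class. The two means are at most $b/4$ and at least $2b$. By Chernoff's bound, the first $4B$ phases are all regular with probability at least $1-2He^{-b/12}\ge1-2/H$.

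A test consists of $4B$ runs of $b$ steps, alternately random and deterministic. Run $v$ uses the majority class of phase $v$, which is the minority class of phase $v-1$. When the phases are regular, run $v$ ends in phase $v$ and reads at least $b/2$ indices there. This is clear for $v=1$. Inductively, run $v$ starts in phase $v-1$, reads at most $b/2$ marks there, and finds all its remaining marks in phase $v$.

Let $I_j$ be the set of random-class indices in phase $2j-1$. When the phases are regular, the test is completed and at least half of the bets are aligned. Let $M$ be the least odd integer that is at least $\max\{n,34b/(\alpha k)\}$. The bound (A4) is then at most $1/8$, so

$$\mathbb E[a\mathbb 1_{\mathcal E}]\ge\Big(1-\frac2H\Big)\cdot\frac12\cdot\frac78\ge\frac14 .$$

Now (A5) gives an error $\gtrsim H\min\{1,\sqrt{\alpha KH/\log H}\}$. Since $\alpha>H/(2T)$, part (i) follows.

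**Part (ii).** Use Instance III with $k=\min\{\lfloor K/2\rfloor,\lfloor\log_2A\rfloor\}$, $B=\lfloor H/64\rfloor$ and $n=8B$. Take the windows (A7) with $b=16$, and choose $M$ by (A8). Let $j(i)$ be the window containing the pointer before bet $i$, or $1$ if there is no such window.

By Chebyshev's inequality, $N(2n)\ge n$ with probability $1-O(1/H)$. On that event all bets read indices in the $B$ windows, and only the first bet in each window can fail to be aligned. Since $B=n/8$, the expected fraction of aligned bets is at least $3/4$.

The bounds on oversized cells and on completion from Appendix A.3 apply unchanged. Here $n/M\gtrsim\min\{1,kH^2/T_*\}$, so (A5) proves part (ii). ∎

### Appendix A.5. Proof of Theorem 3

The next lemma is proved in Appendix B.3.

**Lemma A3.** *Let $w_1,\dots,w_N$ be i.i.d. with law $p$ on at most $K$ points, and let $a_j\in[0,1]$. For $F>0$ with $\mathbb E_pF=1$, put $\Sigma(F)=\sum_ja_j\log F(w_j)$. For every $y>0$,*

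$$\mathbb P(\Sigma(F)>y)\le e^{-y},\qquad\mathbb P\Big(\sup_F\Sigma(F)>4(K+y)\Big)\le e^{-y}.$$

Put

$$\eta=4\alpha\Lambda,\qquad\lambda=\sqrt{\eta/H},\qquad\psi(v)=\lambda^{-1}\log(1+\lambda v),\qquad \kappa=\tfrac52H^{3/2}\sqrt\eta=\varepsilon/2.$$

We treat both signs of the error together. Let $(X_t,X^*,\rho,{\rm opt})$ be either $(Q_t,Q^*,r,\max)$ or $(H-Q_t,H-Q^*,1-r,\min)$. Write $Y_t(s)={\rm opt}_aX_t(s,a)$, and define $Y^*$ likewise. Since $H=1+\gamma H$, identity (1) holds in both cases with $X,Y,\rho$ in place of $Q,V,r$.

**Concentration.** Let $x_z=\mathbb E_{w\sim p_{c(z)}}Y^*(\sigma_z(w))$, so that $X^*(z)=\rho(z)+\gamma x_z$. Define

$$F_z(w)=\frac{1+\lambda Y^*(\sigma_z(w))}{1+\lambda x_z}.$$

The successive outcomes of a class are i.i.d. After $N$ visits to the class, their weights in (1) are $\alpha(1-\alpha)^{N-j}$.

Apply Lemma A3 with a union bound over $N\le T$. Use its first bound for the $2SA$ functions $F_z$, or its second bound for the $C$ classes, according to which term attains the minimum in $\Lambda$. With probability at least $1-\delta/2$, for both signs, all $z$ and all $t\le T$,

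$$\sum_u\omega_c(t,u)\,\psi\big(Y^*(\sigma_z(w_u))\big)\le(1-\beta_c(t))\,\psi(x_z)+\eta/\lambda,\qquad c=c(z).\tag{A9}$$

**A supersolution.** The function $e(v)=v-\psi(v)$ satisfies $0\le e\le\lambda H^2/2$ and $0\le e'\le\lambda H$ on $[0,H]$. Also $|X^*(z)-x_z|=|\rho(z)-x_z/H|\le1$. Therefore

$$\rho(z)+\gamma\psi(x_z)-\psi(X^*(z))=e(X^*(z))-\gamma e(x_z)\le\tfrac32\lambda H .$$

Since $\frac32\lambda H+\eta/\lambda=\kappa/H$, this gives

$$\rho(z)+\gamma\psi(x_z)+\gamma\kappa+\eta/\lambda\le\psi(X^*(z))+\kappa.\tag{A10}$$

**Comparison.** Let $\Delta_0(c)=H$ and $\bar\Delta_t=\max_c\Delta_t(c)$. At time $t$, update only the class $c_t$, by

$$\Delta_t(c_t)=(1-\alpha)\Delta_{t-1}(c_t)+\alpha\gamma\bar\Delta_{t-1}.$$

We claim that $X_t(z)\le\psi(X^*(z))+\kappa+\Delta_t(c(z))$. This holds at $t=0$. If it holds before time $t$, then $Y_{u-1}\le\psi(Y^*)+\kappa+\bar\Delta_{u-1}$ for $u\le t$, because $\psi$ is increasing. Substituting in (1) and using (A9) gives

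$$X_t(z)\le\Delta_t(c)+(1-\beta_c(t))\big[\rho(z)+\gamma\psi(x_z)+\gamma\kappa\big]+\eta/\lambda .$$

The bracket is nonnegative, so (A10) completes the induction. As $\psi(v)\le v$, we obtain $\|Q_T-Q^*\|\le\varepsilon/2+\bar\Delta_T$.

**The transient.** The sequence $\bar\Delta_t$ is nonincreasing, and each completed round multiplies it by at most $1-\alpha/H$. Split time into $R=\lfloor T/t_{\rm cov}\rfloor$ blocks of length $t_{\rm cov}$. Each block contains the end of a round with conditional probability at least $1/2$. So at least $R/4$ rounds are completed, except with probability $e^{-R/8}\le\delta/2$. The condition on $T$ gives $R/4\ge(H/\alpha)\log(2H/\varepsilon)$, and hence $\bar\Delta_T\le\varepsilon/2$. ∎

## Appendix B. Proofs of Technical Lemmas

### Appendix B.1. Proof of Lemma A1

We have

$$\mathbb E|\Phi_n|^2=\mathbb E_{\tau,\tau'}\,\mathbb E_W\prod_{i\le n}\big(1+\langle\xi_{\tau_i},\xi_{\tau'_i}\rangle\big).$$

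Fix $\tau,\tau'$ and draw an edge $\tau_i\to\tau_i'$ for each $i\le n$. These edges describe an increasing injection, so the components of the graph are isolated loops and directed paths.

A loop contributes $1+\mathbb E|\xi|^2\le1+d$. A path contributes $1$, as we see by integrating out its end vertices one at a time. If $J_n=\#\{i\le n:\tau_i=\tau_i'\}$, then

$$\mathbb E|\Phi_n-\mathbb E\Phi_n|^2\le\mathbb E(1+d)^{J_n}-1=\sum_{\emptyset\ne I\subseteq[n]}d^{|I|}\,\mathbb P(\tau_i=\tau_i'\text{ for all }i\in I).$$

Let $U$ be the value of $U_0$ for a deterministic starting index. After a collision, the two sequences restart from a common position. Summing over $n$ and then over $I$ therefore gives

$$\sum_n\gamma^n\,\mathbb E|\Phi_n-\mathbb E\Phi_n|^2\le H\sum_{m\ge1}d^mU_0U^{m-1}.\tag{A11}$$

The gaps between marks are geometric. Their characteristic function $\varphi$ satisfies

$$|\varphi(\vartheta)|^2=\frac{\alpha^2}{\alpha^2+2(1-\alpha)(1-\cos\vartheta)}.$$

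Fourier inversion and $\alpha\le1/2$ give

$$U=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\gamma|\varphi|^2}{1-\gamma|\varphi|^2}\,d\vartheta=\frac{\gamma\alpha\sqrt H}{\sqrt{\alpha^2/H+4(1-\alpha)}}\le\alpha\sqrt H .$$

Thus $dU\le1/2$, and the right side of (A11) is at most $2HdU_0$. ∎

### Appendix B.2. Proof of Lemma A2

Put $y_i=x_{t_i}$ and $Z=n^{-1/2}\sum_i\theta_{g_i}y_i$. The correlation between a majority of $M$ signs and one of its inputs is

$$2^{1-M}\binom{M-1}{(M-1)/2}\ge(2M)^{-1/2}.$$

Its correlation with any other sign is zero. Hence $\mathbb EZ\ge a\sqrt{n/(2M)}$.

Let $n_g$ count the indices $t_i$ in $G_g$, and let $u_g=\mathbb E[\theta_g\mid y]$. Then $\mathbb Eu_g^2$ is the Fourier weight of majority on the nonempty subsets of $n_g$ given coordinates. By symmetry, we may choose these coordinates at random. They contain a given nonempty set with probability at most $n_g/M$, so Parseval's identity gives $\mathbb Eu_g^2\le n_g/M$.

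Let $\mathbb E_0$ refer to the law under which all coordinates of $(\theta,y)$ are independent fair signs. The true law has density $f=\prod_g(1+\theta_gu_g)$ with respect to it. The functions $u_g$ depend on disjoint coordinates of $y$, so

$$\mathbb E_0(f-1)^2=\prod_g(1+\mathbb Eu_g^2)-1\le e^{n/M}-1\le2n/M .$$

Let $h=Z-8\chi(\sqrt nZ)$. Then $|h|=(|Z|-8)_+\le Z^2/32$. Moreover, $\mathbb E_0h=0$ and $\mathbb E_0Z^4\le3$. Cauchy–Schwarz gives

$$|\mathbb Eh|=|\mathbb E_0[(f-1)h]|\le\frac{\sqrt6}{32}\sqrt{\frac nM}.$$

Therefore

$$\mathbb E\chi(\sqrt nZ)\ge\sqrt{\frac nM}\Big(\frac a{8\sqrt2}-\frac{\sqrt6}{256}\Big)\ge\sqrt{\frac nM}\Big(\frac a{12}-\frac1{100}\Big).\qquad∎$$

### Appendix B.3. Proof of Lemma A3

By Jensen's inequality, $\mathbb Ee^{\Sigma(F)}=\prod_j\mathbb E_pF^{a_j}\le1$. This gives the first bound.

For the second, we may assume that some $a_j>0$. For $w$ in the support of $p$, let $n_w=\sum_ja_j\mathbb 1\{w_j=w\}$ and $\mu_w=\mathbb En_w$. Since $\sum_w\mu_w(F(w)-1)=0$,

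$$\Sigma(F)=\sum_w\big[n_w\log F(w)-\mu_w(F(w)-1)\big]\le\sum_wg_w(n_w),$$

where $g_w(x)=\sup_\vartheta[\vartheta x-\mu_w(e^\vartheta-1)]$.

Convexity of $a\mapsto e^{\vartheta a}$ gives $\log\mathbb Ee^{\vartheta n_w}\le\mu_w(e^\vartheta-1)$ for all real $\vartheta$. Write $g_w=g_w^++g_w^-$, where the two parts are supported on $x\ge\mu_w$ and $x\le\mu_w$. Chernoff's bound gives $\mathbb P(g_w^\pm(n_w)\ge y)\le e^{-y}$, and so $\mathbb Ee^{g_w^\pm(n_w)/2}\le2$.

The indicators $\mathbb 1\{w_j=w\}$ are negatively associated [20]. In particular, $\mathbb E\prod_wf_w(n_w)\le\prod_w\mathbb Ef_w(n_w)$ whenever the $f_w$ are nonnegative and either all nondecreasing or all nonincreasing. Apply this separately to $e^{g_w^+/2}$ and to $e^{g_w^-/2}$. Cauchy–Schwarz then gives

$$\mathbb E\exp\Big(\tfrac14\sum_wg_w(n_w)\Big)\le2^K,$$

and Markov's inequality completes the proof. ∎

## References

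1. Lyu, Y.; Côme, A.; Zhang, Y.; Talebi, M.S. Scaling Up Q-Learning via Exploiting State–Action Equivalence. *Entropy* **2023**, *25*, 584.
2. Asadi, M.; Talebi, M.S.; Bourel, H.; Maillard, O.A. Model-Based Reinforcement Learning Exploiting State-Action Equivalence. In Proceedings of ACML, 2019; pp. 204–219.
3. Li, G.; Wei, Y.; Chi, Y.; Gu, Y.; Chen, Y. Sample Complexity of Asynchronous Q-Learning: Sharper Analysis and Variance Reduction. arXiv:2006.03041.
4. Li, G.; Cai, C.; Chen, Y.; Wei, Y.; Chi, Y. Is Q-Learning Minimax Optimal? A Tight Sample Complexity Analysis. *Oper. Res.* **2024**, *72*, 222–236.
5. Azar, M.G.; Munos, R.; Kappen, H.J. Minimax PAC Bounds on the Sample Complexity of Reinforcement Learning with a Generative Model. *Mach. Learn.* **2013**, *91*, 325–349.
6. Peng, Y. Near-Minimax-Optimal Rates for Asynchronous TD Learning with Markovian Data. arXiv:2609.38880.
7. Peng, Y. Hitting-Time Bounds for Asynchronous Q-Learning. arXiv:2610.13901.
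8. Alharbi, M.; Roozbehani, M.; Dahleh, M. Sample Efficient Reinforcement Learning with Partial Dynamics Knowledge. In Proceedings of AAAI, 2024.
9. Wan, J.; Sinclair, S.R.; Shah, D.; Wainwright, M.J. Exploiting Exogenous Structure for Sample-Efficient Reinforcement Learning. arXiv:2409.14557.
10. Maran, D.; Salaorni, D.; Restelli, M. Learning in Markov Decision Processes with Exogenous Dynamics. arXiv:2603.02862.
11. Pla, C.; Richard, H.; Abeille, M.; Perchet, V. Minimax PAC Bounds for Learning in Exogenous Contextual MDPs. arXiv:2606.25170.
12. Watkins, C.J.; Dayan, P. Q-Learning. *Mach. Learn.* **1992**, *8*, 279–292.
13. Janson, S.; Szpankowski, W. Hidden Words Statistics for Large Patterns. arXiv:2003.09584.
14. Jeong, R.; Pernice, F. The Random Subsequence Model and Uniform Codes for the Deletion Channel. arXiv:2604.07234.
15. Bolthausen, E. A Note on the Diffusion of Directed Polymers in a Random Environment. *Commun. Math. Phys.* **1989**, *123*, 529–534.
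16. Hoeffding, W. Probability Inequalities for Sums of Bounded Random Variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
17. Holden, N.; Pemantle, R.; Peres, Y.; Zhai, A. Subpolynomial Trace Reconstruction for Random Strings and Arbitrary Deletion Probability. arXiv:1801.04783.
18. Blum, A.; Hardt, M. The Ladder: A Reliable Leaderboard for Machine Learning Competitions. In Proceedings of ICML, 2015.
19. Wainwright, M.J. Stochastic Approximation with Cone-Contractive Operators: Sharp $\ell_\infty$-Bounds for Q-Learning. arXiv:1905.06265.
20. Dubhashi, D.; Ranjan, D. Balls and Bins: A Study in Negative Dependence. *Random Struct. Algorithms* **1998**, *13*, 99–124.
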